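\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\la}{\lambda}
\newcommand{\Lab}{\overline{\Lambda}}
\newcommand{\hc}{\hat{c}}

\begin{document}

\title{Short Proofs for Min-Max Regret Compromise Solutions with Variable-Sized Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A compromise solution minimizes the maximum regret on average over all sizes of an uncertainty set. Chassein and Goerigk showed that it can be found in polynomial time for the selection problem, and that finding it is NP-hard for spanning trees and for paths in layered graphs. They use an exchange argument with several cases and two imported hardness theorems.

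We give a short, self-contained proof of this classification. For selection, one formula yields the optimal solution, its value and the changepoints of the regret. For spanning trees, the reduction adds a single node to a graph. For shortest paths, a vertex cover is read off from any path that meets all other paths.
\end{abstract}

\section{Introduction}

A robust solution depends on the size of the uncertainty set, which a decision maker may not know. In \cite{compromise}, Chassein and Goerigk build on their earlier work \cite{variable} and propose to integrate the robust objective over all sizes. Background on min-max regret problems can be found in the survey \cite{aissi}.

The main result of \cite{compromise} is a complexity classification of this \textit{compromise problem} for min-max regret. It is spread over several statements, which we take together as the theorem to be proved.
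\begin{itemize}
\item For selection, a nominal solution is optimal for every uncertainty size, and the compromise problem is solvable in polynomial time (Theorems~3 and~4 and Corollary~1 there).
\item For spanning trees, evaluating a solution takes polynomial time, and finding an optimal one is NP-hard (Theorems~5 and~8).
\item For shortest paths, evaluation takes polynomial time on series-parallel graphs and on layered graphs of fixed width or length. Finding an optimal solution is NP-hard on layered graphs (Corollary~2 and Theorem~11).
\end{itemize}
We prove all of this. Apart from textbook algorithms, we only use the NP-completeness of vertex cover, or equivalently of independent set \cite{karp}.

Min-max regret selection with general intervals is solved in \cite{averbakh,conde}. In \cite{compromise}, the authors exchange one pair of items at a time and distinguish cases for the response of the regret solution. They count changepoints separately, by following the swaps in the greedy regret solution. We write these swaps as a sum, each term of which is minimized by the nominal solution. This replaces both arguments.

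For spanning trees, \cite{compromise} relies on the hardness of min-max regret with all intervals equal to $[0,1]$, also known as the central tree problem \cite{aron,al,bkp}. Recent reductions, which also give inapproximability bounds, start from independent set \cite{ltw} and from 3-dimensional matching \cite{kz}. Of the proofs we have examined, that of Kasperski and Zieli\'nski \cite{kz} is the closest to ours. It uses a clique of elements, a node for each triple, and a root joined to the triples. Conflicting triples produce a 4-cycle through the root, and a second case handles trees whose removal splits the clique. We also use short cycles through a root, but join the root to \emph{every} node. The argument then works for an arbitrary graph, and the second case disappears.

For shortest paths, \cite{compromise} quotes from \cite{variable} the hardness of min-max regret on layered graphs with intervals $[0,1]$. We give a direct reduction instead. The idea of making the solution meet a prescribed family of paths goes back to Averbakh and Lebedev \cite{al}, whose construction needs arcs with cost interval $[1,1]$. In ours, every other path runs through a node that the solution occupies anyway, so that one interval suffices.

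The passage to unit costs and the evaluation arguments for trees and paths follow \cite{compromise,variable}. They were already short and are included for completeness. We have not compared our reductions in detail with the one in \cite{ltw} or with the proof of the quoted path result, and they may have features in common.

Section~\ref{sec:setting} fixes the notation. The three problems are treated in Section~\ref{sec:probs}, and Section~\ref{sec:conc} concludes.

\section{Regret under Variable-Sized Uncertainty}\label{sec:setting}

Let $\X$ be a nonempty family of subsets of $[n]$, and let $\hc\ge 0$ be a rational vector of nominal costs. We write $c(X)=\sum_{i\in X}c_i$ and $opt(c)=\min_{Y\in\X}c(Y)$. A \textit{nominal solution} attains $opt(\hc)$. For $\la\in[0,1]$, put
\[ \cU(\la)=\prod_{i\in[n]}[(1-\la)\hc_i,(1+\la)\hc_i], \qquad reg(X,\la)=\max_{c\in\cU(\la)}\big(c(X)-opt(c)\big). \]
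The compromise problem is
\[ \min_{X\in\X} val(X), \qquad val(X)=\int_0^1 w(\la)\,reg(X,\la)\,d\la. \tag{C} \]
As in \cite{compromise}, we work with the weight $w=1$. Other weights are discussed in Section~\ref{sec:conc}.

Items in $X\cap Y$ cancel in $c(X)-c(Y)$. Maximizing over $c$ first therefore gives
\begin{equation}\label{eq:reg}
reg(X,\la)=\max_{Y\in\X}\Big((1+\la)\hc(X\setminus Y)-(1-\la)\hc(Y\setminus X)\Big).
\end{equation}
Equivalently, $reg(X,\la)=(1+\la)\hc(X)-opt(c^{X,\la})$, where $c^{X,\la}_i$ is $(1+\la)\hc_i$ for $i\in X$ and $(1-\la)\hc_i$ otherwise. To evaluate $X$, it thus suffices to list the linear pieces of $\la\mapsto opt(c^{X,\la})$. Two item costs can only cross at one of the at most $n^2$ points of
\[ \Lab=\left\{\frac{\hc_j-\hc_i}{\hc_j+\hc_i} : i,j\in[n],\ \hc_i<\hc_j\right\}. \]

Both reductions use \textit{unit instances}, in which $\hc_i=1$ for all $i$ and all solutions have the same cardinality. Here $|X\setminus Y|=|Y\setminus X|$, so \eqref{eq:reg} becomes $reg(X,\la)=2\la\max_Y|Y\setminus X|$, and
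\begin{equation}\label{eq:unit}
val(X)=\max_{Y\in\X}|Y\setminus X|.
\end{equation}
For trees and paths, this value is found by solving one nominal problem. Hence, if computing the optimal value of unit instances is NP-hard, then so is finding an optimal solution.

\section{Compromise Solutions for Three Specific Problems}\label{sec:probs}

\subsection{Minimum Selection}

Here $\X$ consists of all $p$-element subsets of $[n]$. We set $q=\min\{p,n-p\}$ and $[z]_+=\max\{z,0\}$.

\begin{theorem}\label{th:sel}
Every nominal solution $\hat X$ of the selection problem minimizes $reg(\cdot,\la)$ for every $\la\in[0,1]$.
\end{theorem}
\begin{proof}
Number the items so that $\hc_1\le\dots\le\hc_n$ and $\hat X=\{1,\dots,p\}$. Given $X\in\X$, let $a_1>\dots>a_p$ be its items, and let $b_1<\dots<b_{n-p}$ be the others. Among the sets $Y$ with $|X\setminus Y|=k$, a best choice in \eqref{eq:reg} replaces $a_1,\dots,a_k$ by $b_1,\dots,b_k$. The gains $(1+\la)\hc_{a_k}-(1-\la)\hc_{b_k}$ are nonincreasing in $k$, so their largest partial sum is
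\begin{equation}\label{eq:sel}
reg(X,\la)=\sum_{k=1}^{q}\big[(1+\la)\hc_{a_k}-(1-\la)\hc_{b_k}\big]_+ .
\end{equation}
We always have $a_k\ge p+1-k$ and $b_k\le p+k$, with equality for $X=\hat X$. So $\hat X$ minimizes every term.
\end{proof}

The same formula settles the evaluation problem.

\begin{corollary}
For selection, each function $reg(X,\cdot)$ has at most $\min\{p,n-p\}$ changepoints, all of which lie in $\Lab$. Evaluating a solution and solving (C) both take polynomial time.
\end{corollary}
\begin{proof}
Each of the $q$ terms of \eqref{eq:sel} has at most one changepoint, which lies in $\Lab$, so the sum can be integrated term by term. By Theorem~\ref{th:sel}, the $p$ cheapest items are optimal for (C).
\end{proof}

Note that for $\hat X$ each integral is the area of a triangle. Reading $0/0$ as $0$, we obtain the optimal value in closed form:
\[ val(\hat X)=\sum_{k=1}^q\frac{2\,\hc_{p+1-k}^{\,2}}{\hc_{p+1-k}+\hc_{p+k}}. \]

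\subsection{Minimum Spanning Tree}

Let $\X$ be the set of spanning trees of a connected graph $G=(V,E)$.

\begin{theorem}
For any spanning tree $T$, the value $val(T)$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
The set $\Lab$ cuts $[0,1]$ into $\mathcal{O}(|E|^2)$ intervals. On each of them, one ordering of the edges sorts all cost vectors $c^{T,\la}$. A single run of Kruskal's algorithm therefore gives $opt(c^{T,\la})$ on the whole interval, as an affine function.
\end{proof}

We turn to hardness. Let $\kappa(T)$ be the number of components of $G-T=(V,E\setminus T)$. Every forest in $G-T$ extends to a spanning tree of $G$, and the largest such forest has $|V|-\kappa(T)$ edges. For unit costs, \eqref{eq:unit} thus gives the known formula (see, e.g., \cite{kz})
\begin{equation}\label{eq:comp}
val(T)=|V|-\kappa(T).
\end{equation}

A \textit{2-packing} of a graph $H$ is a set of nodes no two of which are adjacent or have a common neighbor. Let $\rho(H)$ be the largest size of a 2-packing.

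\begin{lemma}\label{lem:cone}
Let $G$ arise from a graph $H$ by adding a node $r$ adjacent to all other nodes. Then $\max_T\kappa(T)=\rho(H)+1$.
\end{lemma}
\begin{proof}
Let $I$ be a 2-packing of $H$. The edges of $G$ at the nodes of $I$ form stars that pairwise share only $r$. They contain no cycle, so they extend to a spanning tree $T$. In $G-T$, all nodes of $I$ are isolated, and $r$ lies in a further component. Hence $\kappa(T)\ge|I|+1$.

Conversely, let $T$ be a spanning tree, and let $C_0,\dots,C_k$ be the components of $G-T$, with $r\in C_0$. Every edge between different components belongs to $T$. Take any $u\in C_i$ and $v\in C_j$ with $1\le i<j\le k$. They are not adjacent, or $T$ would contain the triangle $r,u,v$. As this holds for all such pairs, a common neighbor $z$ of $u$ and $v$ in $H$ would have to lie in $C_0$. But then $T$ would contain the cycle $r,u,z,v$. So one node from each of $C_1,\dots,C_k$ gives a 2-packing, and $k\le\rho(H)$.
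\end{proof}

\begin{theorem}\label{th:tree}
Problem (C) is NP-hard for spanning trees, even on simple graphs with $\hc=1$ and $w=1$.
\end{theorem}
\begin{proof}
By \eqref{eq:comp}, the unit instance on the graph $G$ of Lemma~\ref{lem:cone} has optimal value $|V(H)|-\rho(H)$. Computing $\rho(H)$ is a classic NP-hard problem \cite{cn}.

For completeness, we recall why. Given a graph $F$ without isolated nodes, form $H$ by subdividing every edge once and making the new nodes pairwise adjacent. A new node is within distance two of all nodes. Two old nodes are within distance two exactly if they are adjacent in $F$. So $\rho(H)$ is the independence number of $F$.
\end{proof}

\subsection{Shortest Path}

Let $\X$ be the set of $s$-$t$ paths in a directed graph $G=(V,E)$. The graph is \textit{layered}, of length $L$, if its nodes are divided into layers $0,\dots,L$, the first being $\{s\}$ and the last $\{t\}$, and each arc leads from one layer to the next. Its width $W$ is the largest size of a layer.

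\begin{theorem}
For any path $P$, the value $val(P)$ can be computed in polynomial time if $G$ is series-parallel with terminals $s$ and $t$, or layered with fixed width or fixed length.
\end{theorem}
\begin{proof}
If two concave piecewise linear functions have $a$ and $b$ pieces, then their sum and their minimum are concave with at most $a+b$ pieces. So if $opt(c^{P,\la})$ is written with sums and minima using $K$ occurrences of arc costs, its pieces can be listed from the bottom up, in time polynomial in $K$ and the input size. A series-parallel decomposition gives such an expression with $K=|E|$. In a layered graph, the distance between two nodes is a minimum, over at most $W$ nodes halfway between them, of a sum of two distances. Recursion gives $K\le(2W)^{\lceil\log_2L\rceil}$, which is polynomial if $W$ or $L$ is fixed.
\end{proof}

For the hardness proof, call an $s$-$t$ path \textit{blocking} if it shares an inner node, i.e., a node other than $s$ and $t$, with every $s$-$t$ path.

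\begin{theorem}\label{th:path}
Problem (C) is NP-hard for shortest paths in layered graphs, even with $\hc=1$ and $w=1$.
\end{theorem}
\begin{proof}
Consider a vertex cover instance, given by a graph $H$ with edges $e_1,\dots,e_m$ and a bound $k$, where $k,m\ge1$. Put $N=k+m$, and define groups of nodes
\[ B_i=V(H)\times\{i\}\quad(i\in[k]), \qquad B_{k+j}=e_j\times\{k+j\}\quad(j\in[m]). \]
We build a directed graph $D$ whose nodes are arranged from left to right as
\[ s=h_0,\ B_1,\ h_1,\ B_2,\ \dots,\ h_{N-1},\ B_N,\ h_N=t. \]
It has the arcs $h_{i-1}\to z\to h_i$ for all $i\in[N]$ and $z\in B_i$. For each $j\in[m]$ and $v\in e_j$, it also has the arcs of the \textit{test path}
\[ s\to(v,1)\to\dots\to(v,k)\to(v,k+j)\to t. \]
Repeated arcs are included only once. Every $s$-$t$ path that avoids the \textit{hubs} $h_1,\dots,h_{N-1}$ is a test path. We claim that $D$ has a blocking path if and only if $H$ has a vertex cover of size at most $k$.

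Let $v_1,\dots,v_k$ be a cover, with repetitions allowed. For each $j$, choose an end $u_j$ of $e_j$ such that the other end is in the cover. The path through all hubs, all $(v_i,i)$ and all $(u_j,k+j)$ meets both test paths of every edge, and it meets every other path in a hub. So it is blocking.

Conversely, let $P$ be blocking. All arcs point to the right, so $P$ contains at most one node of each group. In particular, the set $C$ of all $v$ with $(v,i)$ on $P$ for some $i\le k$ has at most $k$ elements. Also, every $e_j$ has an end $v$ such that $P$ misses $(v,k+j)$. Since $P$ meets the corresponding test path, $v\in C$. So $C$ is a cover, which proves the claim.

Finally, split each inner node $z$ into an arc $z^-\to z^+$, with incoming arcs ending in $z^-$ and outgoing arcs starting in $z^+$. Each group and each hub now provides two consecutive layers. Subdividing the arcs that skip layers gives a layered graph $G$ of polynomial size and length $L=4N-1$. As every arc of $D$ has an inner end, two $s$-$t$ paths share an arc in $G$ exactly if they share an inner node in $D$. By \eqref{eq:unit}, unit costs on $G$ give $val(P)\le L-1$ if $P$ is blocking, and $val(P)=L$ otherwise.
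\end{proof}

Note that (C) remains NP-hard if consecutive layers must be completely connected. To see this, add the missing arcs to $G$ with nominal cost $M=8L^2$. A path with a new arc has regret at least $M-1\ge L$ for every $\la$. The regret of an old path does not decrease, is at most $2L$, and is unchanged whenever $(1-\la)M\ge2L$. Its value therefore grows by at most $2L\cdot 2L/M=\frac12$. The paths of value less than $L$ are still exactly the blocking paths of $D$.

\section{Conclusion}\label{sec:conc}

The classification of Chassein and Goerigk follows from three observations. The regret of a selection is a sum of terms that the nominal solution minimizes simultaneously. After a universal node is added to a graph, optimal compromise trees determine its 2-packing number. A path that meets all other paths can be made to encode a vertex cover.

The choice $w=1$ is not essential. Theorem~\ref{th:sel} holds for each $\la$ separately, so a nominal selection is optimal for every integrable $w\ge0$. The evaluation procedures list all linear pieces of the regret, and hence also apply to explicitly given piecewise linear weights. On unit instances, a weight only multiplies \eqref{eq:unit} by $\int_0^1 2\la w(\la)\,d\la$, so Theorems~\ref{th:tree} and~\ref{th:path} hold whenever this factor is positive.

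\end{document}
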